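# The limits of conditional variance stabilisation: ultraflat and Gaussian wavelets for Poisson data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conditional variance stabilisation divides a wavelet coefficient of Poisson counts by the square root of the total count under the filter. This paper determines how well that can work, uniformly in the intensity, when the wavelet may be chosen freely. We consider the largest variance of a coefficient with zero mean, and the largest Wasserstein distance to normality under constant intensity. A lower bound links these two quantities for every filter with a vanishing moment. Each point of the bounding curve is approached by compactly supported orthonormal wavelets of any prescribed finite smoothness. This holds at all levels at once if the first step of the transform has its own filter pair, and otherwise at all sufficiently coarse levels. More generally, every bounded symmetric law with unit variance is a limit of normalised value distributions of such wavelets. In particular, there are smooth orthonormal wavelets whose squared supremum times support length is at most $1+\varepsilon$. We give no bound on the filter lengths.

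Keywords: Wavelet, Poisson count data, variance stabilisation, flat polynomial, Wasserstein distance

## 1 Introduction

Threshold rules for wavelet coefficients are designed for normal noise with a known variance. Counts have neither property, so they are usually normalised first. The square root transform of Anscombe (1948) acts on the observations. The Haar-Fisz method (Fisz, 1955; Fryzlewicz and Nason, 2004) acts on Haar coefficients. Jansen (2006) extended the latter to arbitrary wavelets, under the name conditional variance stabilisation (CVS).

Two results support CVS. Lemma 1 of Jansen (2006) gives the variance of a normalised coefficient, and his Proposition 1 gives asymptotic normality at high intensities. Neither is uniform. For Haar, every coefficient with zero mean has the nominal variance, given a non-zero count. For other wavelets, the variance depends on how the intensity is distributed under the filter. Normality may also fail at low intensities.

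The subject of this paper is how much of this can be repaired by the choice of wavelet. We show that either defect can be made arbitrarily small, at any finite smoothness. The two cannot be small together, and we find the exact trade-off. The restrictions are that the filters are very long, and that the finest levels are covered only if the first step of the transform uses a separate filter pair.

Later work on Poisson smoothing has mostly concentrated on the normalisation. Examples are the data-driven wavelet-Fisz method (Fryzlewicz, 2008), square roots of filtered counts (Zhang et al., 2008) and likelihood ratio Haar coefficients (Fryzlewicz, 2018). Quantitative normal approximations, such as those of Durastanti et al. (2014), need a large expected count under the wavelet. We keep the normalisation of CVS and impose no condition on the size of the intensity.

A second line of research concerns flat sequences. Golay and Rudin-Shapiro pairs give orthonormal filters with entries of equal size, for a single filtering step (Byrnes, 1994). Kahane (1980) constructed ultraflat polynomials with complex unimodular coefficients. OpenAI (2026a, b) recently did so with real signs, and this is the work closest to ours. We borrow its auxiliary polynomial on a torus, its tapered chirps and its packing of frequency intervals by a hypergraph matching. Lemmata 2 to 4 adapt these tools, and we prove the versions that we need.

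A flat spectrum only makes a function orthogonal to its translates. A wavelet must also be orthogonal to its dilates, and its refinement filter can be no longer than its support. Our main task is to meet these constraints exactly, together with smoothness and vanishing moments. We know of no earlier construction of smooth orthonormal wavelets that are nearly flat on their support, or that have a prescribed distribution of values.

Section 2 gives the lower bound. Section 3 states the existence result and its consequences for thresholding. Section 4 describes the construction, and Section 5 lists open questions. The proofs are collected in the appendix.

## 2 A lower bound for conditional variance stabilisation

### 2.1 Definitions

Let $\gamma=(\gamma_1,\dots,\gamma_r)$ be the non-zero entries in one row of a transform matrix. We call $\gamma$ a *filter*, and assume only that $\sum\gamma_i=0$. Let the counts $X_i$ be independent and Poisson, with intensities $\lambda_i\ge0$. Put
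$$N=\sum_{i=1}^r X_i,\qquad Z=\frac1{\sqrt N}\sum_{i=1}^r\gamma_iX_i,\qquad \sigma_0^2=\frac1r\sum_{i=1}^r\gamma_i^2,$$
with $Z=0$ if $N=0$. The coefficient is *null* if $\sum\gamma_i\lambda_i=0$.

Throughout, $G$ is a standard normal variable with distribution function $\Phi$. Distances between laws are quadratic Wasserstein distances, denoted by $W_2$. We define

* the *variance inflation* $\kappa(\gamma)$, the supremum of $\mathrm{Var}(Z/\sigma_0\mid N\ne0)$ over all non-zero intensity vectors for which the coefficient is null;
* the *normality defect* $\Delta(\gamma)$, the supremum over constant intensities $\lambda_i\equiv\lambda>0$ of the distance between $G$ and the law of $Z/\sigma_0$ given $N\neq0$.

Both depend only on the *tap law* $\mu_\gamma$, the empirical distribution of the numbers $\gamma_i/\sigma_0$.

**Lemma 1** *If $[-b,c]$ is the smallest interval that carries $\mu_\gamma$, then $\kappa(\gamma)=bc\geq 1$ and $\Delta(\gamma)=W_2(\mu_\gamma,G)$.*

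**Remark 1** Section 2.1 of Jansen (2006) takes $\sigma_0^2$ as the variance of any null coefficient. This is correct for constant intensities, but not in general. The four-tap Daubechies filter already has $\kappa=(3+2\sqrt3)/4\approx1.62$.

Length alone does not make $\Delta$ small, because the supremum includes intensities at which the filter rarely sees more than one count.

### 2.2 The trade-off between variance and normality

For $t>0$, let $Y_t$ be $G$ clipped to $[-t,t]$. Put
$$s_t^2=EY_t^2,\qquad \kappa_t=\frac{t^2}{s_t^2},\qquad \Delta_t^2=2-\frac{2\,(2\Phi(t)-1)}{s_t}.$$
At $t=0$ we take the limits $\kappa_0=1$ and $\Delta_0^2=2-2\sqrt{2/\pi}$. The value $\kappa_t$ increases continuously to infinity, and $\Delta_t$ tends to zero.

**Proposition 1** *Let $t\ge 0$. Every filter with $\sum\gamma_i=0$ and $\kappa(\gamma)\le\kappa_t$ has $\Delta(\gamma)\ge\Delta_t$.*

The bound applies to orthogonal, biorthogonal and second generation wavelets alike. Table 1 gives some values.

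| $t$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $\kappa_t$ | 1 | 1.94 | 4.35 | 9.05 |
| $\Delta_t$ | 0.636 | 0.315 | 0.102 | 0.020 |

Table 1: Points on the bounding curve. Haar attains the point $t=0$.

## 3 Wavelets with a prescribed distribution of values

### 3.1 Existence

Write $e(x)=\exp(2\pi ix)$ and $f^\#(\omega)=f(\omega+1/2)$. An *orthonormal pair* $(m,g)$ consists of trigonometric polynomials with real coefficients such that
$$m(0)=1,\qquad |m|^2+|m^\#|^2=1,\qquad g(\omega)=e(-\omega)\overline{m^\#(\omega)}.\tag{1}$$
Levels are numbered from the finest, $j=1$. Transforms act on sequences indexed by $\mathbb Z$. For a finite sample, our statements concern the coefficients that are not affected by the boundary.

**Proposition 2** *Let $\mu$ be a symmetric law on $[-b,b]$ with variance one. For every integer $p\ge1$ and every $\varepsilon>0$, there are orthonormal pairs $(m,g)$ and $(m_1,g_1)$, each with at least $p$ vanishing moments, with the following properties.*

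1. *The pair $(m,g)$ generates a compactly supported orthonormal wavelet $\psi\in C^p(\mathbb R)$. Let $I$ be the smallest interval containing its support. Then $|I|^{1/2}\|\psi\|_\infty\le b+\varepsilon$. For $x$ uniform on $I$, the law of $|I|^{1/2}\psi(x)$ is within $\varepsilon$ of $\mu$.*
2. *Consider the orthogonal transform that uses $(m_1,g_1)$ in its first step and $(m,g)$ in all later steps. At every level $j\ge1$, the tap law is carried by $[-b-\varepsilon,b+\varepsilon]$ and is within $\varepsilon$ of $\mu$.*
3. *If $(m,g)$ is used in every step, the same holds at all sufficiently large levels $j$.*

Taking for $\mu$ the law of a random sign gives *ultraflat* wavelets:
$$\inf_\psi\ |I|\,\|\psi\|_\infty^2=1$$
over real, compactly supported, orthonormal $C^p$ wavelets, for every $p$. The product is at least one since $\|\psi\|_2=1$, and no continuous wavelet attains that value.

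### 3.2 Consequences for thresholding

In the next two statements, a *$C^p$ transform* is one of the form described in part 2 of Proposition 2. The first shows that Proposition 1 is sharp everywhere.

**Corollary 1** *For every $t\ge0$, $p\geq1$ and $\varepsilon>0$, there is a $C^p$ transform whose filters at all levels satisfy $\kappa\le\kappa_t+\varepsilon$ and $\Delta\le\Delta_t+\varepsilon$.*

For large $t$ the wavelet has nearly Gaussian values. Under constant intensity, however low, its normalised coefficients are then nearly normal given $N\ne0$. At the other end of the curve, smooth wavelets inherit the guarantees of Haar.

**Corollary 2** *For every $p\ge1$ and $\varepsilon>0$, there is a $C^p$ transform such that, at every level, for every intensity vector and for all $x>0$,*
$$\mathrm{Var}(Z\mid N)\le(1+\varepsilon)\sigma_0^2,\qquad P\big(|Z-E(Z\mid N)|\ge x\sigma_0\big)\le2\exp\Big(-\frac{x^2}{2(1+\varepsilon)}\Big).$$
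*If the coefficient is null and no $\lambda_i$ exceeds $C$ times the average under the filter, then also $\mathrm{Var}(Z\mid N\ne0)\ge(1-C\varepsilon)\sigma_0^2$.*

The threshold $\sigma_0\sqrt{2(1+2\varepsilon)\log n}$ therefore removes any $n$ given null coefficients with probability at least $1-2n^{-\varepsilon/(1+\varepsilon)}$, whatever the intensities.

## 4 The construction

We first build an ideal wavelet whose Fourier transform has modulus one on a scattered set of intervals. Each interval carries a chirp. The chirps that are active at a given time add up to one value of a fixed function $F$ with law close to $\mu$. We then replace the ideal filters by finite ones.

Let $\mathbb T=\mathbb R/\mathbb Z$ and $T\omega=2\omega$, and let $\|\omega\|$ be the distance from $\omega$ to $\mathbb Z$. A function is *Hermitian* if $f(-\omega)=\overline{f(\omega)}$. A point $\theta\in\mathbb R^d$ is *generic* if $1,\theta_1,\dots,\theta_d$ are linearly independent over $\mathbb Q$. A subset of $\mathbb R$ or $\mathbb T$ is *elementary* if it is a finite union of intervals whose endpoints are irrational or dyadic rational. Tilings and identities between such sets are understood up to null sets.

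### 4.1 Chirps and an auxiliary polynomial

**Lemma 2** *Let $0<\delta<1/2$. There are smooth functions $U,U^*$ on $[0,1]$ with positive second derivatives, $U(0)=U'(0)=0$ and $U'(1)=1$, and a function $\chi:\mathbb R\to[0,1+\delta]$ that vanishes outside $(0,1)$ and has $|\chi-1|\le\delta$ on $[\delta,1-\delta]$, with the following property. For real $\nu\neq0$, put*
$$I_\nu(x)=|\nu|^{1/2}e\big(\tfrac{\operatorname{sgn}\nu}8\big)\int_0^1e\big(\nu(xs-U(s))\big)\,ds,$$
$$P_\nu(x)=|\nu|^{-1/2}e\big(\tfrac{\operatorname{sgn}\nu}8\big)\sum_{n\in\mathbb Z,\ 0<n/\nu\le1}e\big(nx-\nu U(n/\nu)\big).$$
*For all large $|\nu|$, the function $\chi\,e(\nu U^*)$ differs from $I_\nu$ by at most $\delta$ on $\mathbb R$, and from $P_\nu$ by at most $3\delta$ on $[0,1)$.*

**Lemma 3** *Let $\mu$ be as in Proposition 2 and let $\epsilon>0$. There are a dimension $d$, vectors $u\in\mathbb Z^d$ and $v\in\mathbb R^d$, and a real trigonometric polynomial $F(y)=\sum_{a\in A}c_ae(a\cdot y)$ on $\mathbb T^d$, with $A=-A$ and $\#A\ge4$, such that:*

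1. *every $a\in A$ is a primitive integer vector, and $a\cdot u$ is odd;*
2. *$|c_a|^2=|a\cdot v|>0$ for $a\in A$, and $\sum_{a\in A}|a\cdot v|=1$;*
3. *$\|F\|_\infty\le b+\epsilon$, and the law of $F$ is within $\epsilon$ of $\mu$.*

The parity condition lets the frequency intervals be halved without destroying their linear relations.

### 4.2 The pass band

From here on, $A,u,v$ are as in Lemma 3. We pack the frequency intervals into the base of a Rokhlin tower for $T$ (see Heinemann and Schmitt, 2001, for such towers).

**Lemma 4** *For $n\ge1$ and $\delta>0$, there is a finite union $\Sigma\subset\mathbb R^d$ of closed segments parallel to $v$, each containing a generic point, such that $(a,\theta)\mapsto a\cdot\theta\bmod1$ is injective on $A\times\Sigma$. Its image $B$ satisfies $|B|\ge(1-\delta)/n$ and $B\cap T^{-i}B=\emptyset$ for $1\le i<n$.*

The preimages of $B$ then become part of a scaling set. Scaling sets, and the freedom of phase in the associated wavelets, are standard (Bownik and Rzeszotnik, 2019; Larson, 2006). Write $\theta_{h,k}=2^{-h}(\theta+ku)$.

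**Lemma 5** *For $\epsilon>0$, there are an integer $H\ge1+1/\epsilon$, a finite union $\Sigma$ of closed segments parallel to $v$ with generic endpoints, and a symmetric elementary set $\Omega\subset\mathbb T$, such that:*

1. *$\Omega$ contains a neighbourhood of $0$, and $\Omega$ and $\Omega+1/2$ partition $\mathbb T$;*
2. *$S=\{\xi\in\mathbb R:2^{-i}\xi\in\Omega\text{ for all }i\ge1\}$ is bounded, and its integer translates tile $\mathbb R$;*
3. *the numbers $a\cdot\theta_{h,k}$, for $a\in A$, $\theta\in\Sigma$, $0\le h\le H$ and $0\le k<2^h$, lie in $S$ and are distinct modulo one;*
4. *those with $1\le h<H$ fill a subset of $\mathbb T$ of measure at least $1-\epsilon^3$.*

Put $K=2S\setminus S$. This set is elementary, because only finitely many of the conditions that define $S$ matter on a bounded interval. Since $2^jS$ tiles by $2^j\mathbb Z$, we have, for $j\geq1$,
$$\{\xi:\ \xi/2\notin\Omega,\ \ \xi/2^i\in\Omega\text{ for }2\le i\le j\}=K+2^j\mathbb Z,\tag{2}$$
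and the translates on the right are disjoint. The case $j=1$ shows that $K$ tiles by $\mathbb Z$.

### 4.3 The ideal filters

The large parameter $L$ will be the approximate support length. Put $w=L^{-3/4}$. Constants in $O(\cdot)$ never depend on $L$ or on the level $j$.

**Lemma 6** *Let $0<\epsilon<1/10$, and take $F$ and $\Omega$ from Lemmata 3 and 5. There are a finite set $D_0\subset\mathbb T\setminus\{0,1/2\}$ of irrational or dyadic points and, for all large $L$, a function $V$ of modulus one on $\mathbb T$, such that:*

1. *$V(-\omega)=V^\#(\omega)=\overline{V(\omega)}$, and $V=1$ on $[-w/2,w/2]$;*
2. *on each arc of $\mathbb T\setminus D_0$, $V=e(-L\vartheta)$ with $\vartheta$ smooth and real, $|\vartheta'|\le1/2$, and $\vartheta^{(i)}=O(w^{1-i})$ for each $i\geq1$; moreover*
$$|\vartheta'(\omega)-2\vartheta'(2\omega)|\le\tfrac12+4\epsilon\qquad(\omega\in\Omega);\tag{3}$$
3. *the real function $\Psi(x)=\sqrt L\int_KV(\xi)e(Lx\xi)\,d\xi$ satisfies $|\Psi|\le b+C\epsilon$, and for every $y\in\mathbb R$ its empirical law on $[-\frac12,\frac12]\cap L^{-1}(y+\mathbb Z)$ is within $C\sqrt\epsilon$ of $\mu$. Here $C$ depends only on $b$.*

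The ideal low-pass filters are
$$m_*(\omega)=1_\Omega(\omega)V(\omega)\overline{V(2\omega)},\qquad m_{1*}(\omega)=1_\Omega(\omega)\overline{V(2\omega)}.\tag{4}$$
Inequality (3) keeps $m_*$ essentially as short as the wavelet. Without it, the support of $\psi$ could be several times longer than the interval on which $\psi$ is flat.

### 4.4 Finite filters

**Lemma 7** *Let $D\subset\mathbb T\setminus\{0,1/2\}$ be finite, contain $\partial\Omega$, and be invariant under negation and translation by $1/2$. Let $m_*$ be Hermitian, with $m_*(0)=1$ and $m_*=0$ outside $\Omega$. Suppose that on each arc of $\Omega\setminus D$ it equals $e(-L\varphi)$, with $\varphi$ real, $|\varphi'|\le\beta$ and $\varphi^{(i)}=O(w^{1-i})$ for each $i\geq1$. Fix $\beta'>\beta>0$ and an integer $q\ge1$. For large $L$, there is an orthonormal pair $(m,g)$ with $\deg m\le\beta'L$ and*
$$|m(\omega)-m_*(\omega)|\le L^{-2}|\sin2\pi\omega|^q\qquad\text{whenever }\operatorname{dist}(\omega,D)\ge w.\tag{5}$$

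Degree at most $n$ means that all frequencies lie in $[-n,n]$. The exceptional set in (5) has measure $O(w)=o(L^{-1/2})$, which is too small to affect the supremum of the wavelet.

## 5 Conclusions and directions for further research

The curve $(\kappa_t,\Delta_t)$ is the exact limit of CVS for the two criteria considered here. Orthonormality, smoothness and vanishing moments do not move it. Their cost lies in the length of the filters.

The construction is not a practical design, and the shortest length for given $p$ and $\varepsilon$ is unknown. We have not shown that a single orthonormal pair can be ultraflat at every level, including the finest. Asymmetric laws are also open, since the parity condition in Lemma 3 forces $F$ to have a symmetric law.

## Appendix: proofs

**Proof of Lemma 1.** Given $N=n\geq1$, the variable $Z/\sigma_0$ is $n^{-1/2}$ times a sum of $n$ independent copies of a variable $Y$. This variable takes the value $\gamma_i/\sigma_0$ with probability $\lambda_i/\sum_l\lambda_l$.

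For a null coefficient $EY=0$, so the conditional variance is
$$EY^2=bc-E(c-Y)(Y+b)\le bc.$$
Equality holds when the intensity sits on the two extreme entries. Constant intensities give $EY^2=1$, so $bc\ge1$.

For constant intensities, $Y$ has law $\mu_\gamma$. Couple each copy optimally with its own normal variable. The differences are independent and centred, so the normalised sums are at $L^2$ distance $W_2(\mu_\gamma,G)$ for every $n$. Hence $\Delta\le W_2(\mu_\gamma,G)$. As $\lambda\to0$, the conditional law tends to $\mu_\gamma$, and lower semicontinuity of $W_2$ gives equality. □

**Proof of Proposition 1.** By continuity we may assume $t>0$. Let $Y\sim\mu_\gamma$ be coupled with $G$ in any way, and put $X=s_tY$. By Lemma 1, $X$ lies in an interval $[-b,c]$ with $bc=t^2$. By symmetry we may assume $c\ge b$.

Put $R(x)=E(G-x)_+^2$ and $\Lambda(x)=E(x-G)_+$. Then $R'(x)=-2\Lambda(-x)$ and $\Lambda(x)-\Lambda(-x)=x$. Since $EX=0$, for every real $z$,
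$$E(X-G)^2=E(G+z-X)^2-z^2\ge R(c-z)+R(b+z)-z^2.$$
As a function of $z$, the right side has second derivative $-2P(-b<G+z<c)<0$. Its derivative tends to $2b$ at $-\infty$ and to $-2c$ at $+\infty$. It therefore has a unique maximum $M(b,c)$, which is smooth in $(b,c)$.

At the maximiser, put $x=c-z$ and $y=b+z$. Stationarity gives $z=\Lambda(-x)-\Lambda(-y)$, so
$$c=\Lambda(x)-\Lambda(-y),\qquad b=\Lambda(y)-\Lambda(-x).$$
Thus $c-b=E|x-G|-E|y-G|$, and $c\geq b$ implies $|x|\ge|y|$. Next,
$$c\,\partial_cM-b\,\partial_bM=2\{b\Lambda(-y)-c\Lambda(-x)\}=2\{\Lambda(y)\Lambda(-y)-\Lambda(x)\Lambda(-x)\}.$$
The function $\Lambda$ is log-concave, being a repeated integral of the normal density. So $\Lambda(x)\Lambda(-x)$ is even and log-concave, and the last expression is non-negative.

Hence $M$ does not decrease as $c$ grows from $t$ along $bc=t^2$. We obtain
$$E(X-G)^2\ge M(t,t)\ge2R(t)=E(Y_t-G)^2.$$
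Since $EX^2=EY_t^2$, this gives $s_tE(YG)\le E(Y_tG)=2\Phi(t)-1$. Therefore $E(Y-G)^2\ge\Delta_t^2$. □

**Proof of Lemma 2.** Take $\Gamma$ large and then $\eta$ small. Let $U''$ equal $\Gamma$ within distance $\eta$ of the endpoints, equal a constant on $[2\eta,1-2\eta]$, and lie between these two values elsewhere. Choose the constant so that $\int U''=1$. It tends to one as $\eta\to0$.

Let $\zeta\in C_c^\infty(0,1)$ equal one on $[\eta,1-\eta]$ and be monotone on the two remaining intervals. For $x=U'(s)$, put
$$U^*(x)=xs-U(s),\qquad \chi(x)=\zeta(s)\,U''(s)^{-1/2}.$$
For small $\eta$ these functions have the stated properties.

Split $I_\nu$ with the weights $\zeta$ and $1-\zeta$. By stationary phase, the first part is $\chi e(\nu U^*)+o(1)$, uniformly in $x$. By van der Corput's lemma, the second is at most an absolute constant times $\Gamma^{-1/2}$ (Stein, 1993, Chapter VIII). This proves the first estimate.

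For $\nu>0$, apply truncated Poisson summation (Titchmarsh, 1986, Lemma 4.7) to $P_\nu$. The derivative of its phase decreases from $x$ to $x-1$. Hence
$$P_\nu(x)=\sum_{l\in\mathbb Z,\ x-3/2<l<x+1/2}I_\nu(x-l)+O(\nu^{-1/2}).$$
For $0\le x<1$, the sum has at most two terms and includes $l=0$. Also $\chi(x-l)=0$ for $l\ne0$. Negative $\nu$ follows from $P_{-\nu}=\overline{P_\nu}$. □

**Proof of Lemma 3.** Following OpenAI (2026a), put $p_0=0$ and
$$p_j=p_{j-1}+\tfrac12(1-p_{j-1}^2)\cos2\pi y_j .$$
Then $|p_j|\le1$ and $Ep_j^2=Ep_{j-1}^2+\frac18E(1-p_{j-1}^2)^2$, so $Ep_j^2\to1$. By induction, every frequency of $p_j$ has last non-zero coordinate $\pm1$. Also, $p_j$ changes sign when $1/2$ is added to all coordinates. So its frequencies are primitive, with odd coordinate sum, and its law tends to that of a random sign.

Choose $f:\{-1,1\}^l\to[-b,b]$ with law close to $\mu$, and extend it multilinearly. The extension is bounded by $b$ on $[-1,1]^l$. With disjoint groups of variables and $j$ large, put
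$$F_0=p_j(y^{(0)})\,f\big(p_j(y^{(1)}),\dots,p_j(y^{(l)})\big)=\sum_{a\in A_0}f_a\,e(a\cdot y),\qquad f_a\ne0.$$
Then $|F_0|\le b$, and its law is as close to $\mu$ as we wish, because $\mu$ is symmetric. Property 1 holds with $u$ the indicator vector of the group $y^{(0)}$.

Write $A_0=\{\pm a_1,\dots,\pm a_k\}$. The $a_i$ are pairwise non-parallel, being primitive. Choose $v^0$ orthogonal to none of them. Choose $w_i^0$ orthogonal to $a_i$ and to no other $a_{i'}$, and put $w_i=w_i^0+\tau\beta_ia_i$. For each $a\in A_0$, exactly one factor of $\prod_i|a\cdot w_i|$ vanishes at $\tau=0$. We can therefore choose the $\beta_i>0$ so that
$$\tau^{-1}|a\cdot v^0|\prod_i|a\cdot w_i|\longrightarrow|f_a|^2\qquad(\tau\downarrow0).$$
Let $f_a'$ have the argument of $f_a$, and squared modulus equal to the left side. Define
$$F(y,z)=\sum_{a\in A_0}f_a'\,e(a\cdot y)\prod_{i=1}^kP_{\nu\,a\cdot w_i}(z_i).$$
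This polynomial is real. Each of its non-zero coefficients, at a frequency $(a,n)$, has squared modulus $|a\cdot v^0|/(\tau\nu^k)$. So we take $v=(v^0/(\tau\nu^k),0)$ and extend $u$ by zeros.

Choose first $\tau$ small, then $\delta$ in Lemma 2 small, and then $\nu$ large. This makes $F$ uniformly close to
$$\prod_i\chi(z_i)\cdot F_0\Big(y+\nu\sum_iU^*(z_i)w_i\Big),$$
which has the same law as $\prod_i\chi(z_i)F_0(y)$. Finally, divide $F$ by $\|F\|_2$ and $v$ by $\|F\|_2^2$. The norm is close to one, so all three properties follow. □

**Proof of Lemma 4.** We use the fractional form of the Frankl-Rödl-Pippenger theorem (Kahn, 1996):

> For $k\ge2$ and $\delta>0$, there is $\delta'>0$ with the following property. Suppose that the edges of a finite $k$-uniform hypergraph have non-negative weights, with sum at most $1$ at each vertex and at most $\delta'$ at each pair of vertices. Then there is a matching whose size is at least $1-\delta$ times the total weight.

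Assume $\delta<1/6$. Let $A_+$ contain one vector from each pair $\pm a$, and put $k=\#A_+$. Choose $\rho$ small and then $R$ large, so that
$$\beta=\sum_{i=1}^R\rho(1-\rho)^{in}\ge(1-\delta)/n.$$
Put $\alpha=\delta\min_a|a\cdot v|$, and fix an integer $M\ge2^{Rn+2}/(\delta\beta)$. Divide $[0,1/2]$ into $q$ equal cells, and put $\varpi=1/(2qM)$. Only $q$ tends to infinity.

*The base.* Mark each cell independently with probability $\rho$. Let $h(\omega)$ be the first $i\ge0$ for which $\|2^i\omega\|$ lies in a marked cell. Put
$$B_0=\{\omega:h(\omega)\in\{n,2n,\dots,Rn\}\}.$$
For $\omega\in B_0$ and $1\le i<n$, we have $h(2^i\omega)=h(\omega)-i$, so $2^i\omega\notin B_0$. The set $B_0$ is symmetric. Its indicator is constant between consecutive multiples of $2^{-Rn}/(2q)$.

*The slots.* Consider a pattern of period $\varpi$ with one slot of length $2|a\cdot v|\varpi$ for each type $a\in A_+$. The *core* of a slot is its central interval of length $\alpha\varpi$. In each cell, lay down this pattern with an independent uniform shift, truncated at the ends of the cell. Let $f_a(\omega)$ indicate that $\omega\in B_0$ and that $\|\omega\|$ lies in a core of type $a$.

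Take points $\omega_1,\dots,\omega_l$ for which all $\|2^i\omega_{l'}\|$, $0\le i\le Rn$, $1\le l'\le l$, lie in different cells. Indicators $f_a$ evaluated at these points, one per point, are then independent with mean $\alpha\beta$. If $l\le2k$ and the points are uniform and pairwise independent, the condition fails with probability $O(1/q)$.

For $\theta$ uniform on $\mathbb T^d$, let $J_a(\omega)$ be the conditional mean of $\prod_{a'\in A_+\setminus\{a\}}f_{a'}(a'\cdot\theta)$ given $a\cdot\theta=\omega$. Let $\theta'$ be a conditionally independent copy of $\theta$. The vectors in $A_+$ are pairwise non-parallel, so the points $a'\cdot\theta$ and $a'\cdot\theta'$, for $a'\ne a$, are uniform and pairwise independent. Computing the first two moments gives
$$E\int_{\mathbb T}\big(J_a-(\alpha\beta)^{k-1}\big)^2=O(1/q).$$
Let $\Theta$ be the set of generic $\theta\in\mathbb T^d$ such that, for all $a\in A_+$,
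$$f_a(a\cdot\theta)=1\qquad\text{and}\qquad J_a(a\cdot\theta)\le(1+\delta)(\alpha\beta)^{k-1}.$$
By Chebyshev's inequality, $E|\Theta|\ge(\alpha\beta)^k-O(1/q)$. Fix an outcome for which $|\Theta|$ is at least this large.

*The matching.* The vertices are the slots. Each $\theta\in\Theta$ generates an edge, consisting of the slots that contain the points $\|a\cdot\theta\|$. Give an edge the measure of its generating set, divided by $2\alpha\varpi(1+\delta)(\alpha\beta)^{k-1}$.

The weight at a vertex is at most one, by the bound on $J_a$. Two slots of different types are generated together by a set of measure at most $(2\alpha\varpi)^2$, so pair weights are $O(1/q)$. The total weight is at least $(\beta-o(1))qM/(1+\delta)$. For large $q$, we obtain a matching with at least $(1-3\delta)\beta qM$ edges.

Discard each edge with a slot whose closure contains a multiple of $2^{-Rn}/(2q)$. At most $2^{Rn+2}q\le\delta\beta qM$ edges are lost. The remaining slots are complete and lie in $B_0$.

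For each remaining edge, lift a generating point $\theta$ to $\mathbb R^d$ and take the segment $\theta+sv$, $|s|\le(1-\delta)\varpi$. By the choice of $\alpha$, its images under $a$ and $-a$ lie in the interior of the type $a$ slot and of its mirror image, one in each. This gives injectivity and $B\subset B_0$. Each segment contributes measure $2(1-\delta)\varpi$, so $|B|\ge(1-6\delta)/n$. Replacing $\delta$ by $\delta/6$ completes the proof. □

**Proof of Lemma 5.** Choose $J$ large, then $H$ much larger than $J$, and apply Lemma 4 with $n=H+J$ and small $\delta$. Parametrise each segment as $\theta+sv$. The total parameter length of $\Sigma$ is then $|B|$. Injectivity implies $0\notin B$.

Let $Y\subset\mathbb T$ consist of the points $a\cdot\theta_{h,k}$ with $h\ge n$ and $0\le k<2^H$. Then $Y\cup\{0\}$ is closed, and $|Y|\le2^{1-J}|B|$. The points $\theta\in\Sigma$ with $a\cdot\theta\in Y$ for some $a$ form a closed set, of parameter length at most $|Y|/\min_a|a\cdot v|$.

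Remove this set and shrink what is left to finitely many closed segments. We can give them generic endpoints, since all but countably many points of each original segment are generic. Keep the names $\Sigma$ and $B$. With suitable $J,H,\delta$, we have $(H-1)|B|\ge1-\epsilon^3$, and
$$a\cdot\theta_{h,k}\notin B\pmod 1\qquad(h\ge1,\ 0\le k<2^H).\tag{6}$$
For $h<n$, this holds because the point lies in $T^{-h}B$. For $h\geq n$, it holds by the removal.

The points $a\cdot\theta_{h,k}$ with $h\ge0$ and $0\le k<2^{\min(h,H)}$ are distinct modulo one. Indeed, suppose $a\cdot\theta_{h,k}\equiv a'\cdot\theta'_{h',k'}$ with $h\ge h'$. Multiplying by $2^{h'}$ and using (6) gives $h=h'$. Injectivity then gives $a=a'$ and $\theta=\theta'$. Finally $k=k'$, since $a\cdot u$ is odd. At depth $h\le H$ the points fill $T^{-h}B$, which has measure $|B|$. This proves part 4.

Together with $0$, these real numbers form a compact set with no non-zero integer. Adjoin $[-\eta,\eta]$ for a small dyadic $\eta$, and call the result $S^0$. It is symmetric and elementary, it injects into $\mathbb T$, and $S^0/2\subset S^0$. Put
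$$S^1=S^0\cup\big([-\tfrac12,\tfrac12]\setminus(S^0+\mathbb Z)\big),\qquad\Omega=S^1/2\bmod1.$$
As $S^1$ tiles by $\mathbb Z$, part 1 holds. Also $S^0\subset S$, which gives part 3.

For $\omega\in\mathbb T$, let $\sigma\omega$ be its preimage under $T$ that lies in $\Omega$. Outside $S^0+\mathbb Z$, the map $\sigma$ halves $\|\omega\|$. Inside, it halves the representative in $S^0$. So $\sigma^{i_0}\omega$ has a representative $\xi_0\in S^0$, where $i_0=\lceil\log_2(1/\eta)\rceil$. Then $2^{i_0}\xi_0$ represents $\omega$ and belongs to $S$.

If $\xi,\xi'\in S$ are congruent, then so are $2^{-i}\xi$ and $2^{-i}\xi'$ for every $i$. This forces $\xi=\xi'$. Hence $S$ tiles and $S\subset2^{i_0}S^0$. □

**Proof of Lemma 6.** *Blocks.* Fix $1\le h<H$, $0\le k<2^h$ and a segment of $\Sigma$. As $\theta$ runs through it, $\theta_{h,k}+u$ runs through a segment $\theta'+s\ell v$, $0\le s\le1$, with $\theta'$ generic. The numbers $a\cdot(\theta'+s\ell v)$, $a\in A$, form a *block* of depth $h$ and measure $\ell$.

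Blocks lie in $K$. Indeed, half of $a\cdot(\theta_{h,k}+u)$ equals $a\cdot\theta_{h+1,k+2^h}\in S$. It is congruent to $a\cdot\theta_{h+1,k}+1/2$, which is outside $\Omega$.

Call a block positive or negative as the binary digit sum of $k$ is even or odd. Adding $1/2$ modulo one flips the binary digit of $k$ of weight $2^{h-1}$, and preserves $a$ and $s$. It therefore pairs positive with negative blocks.

The rest of $\mathbb T$ is an elementary set $\mathcal R$ of measure at most $\epsilon^3$. It is invariant under negation and translation by $1/2$, and contains a neighbourhood of $0$. Divide $\mathcal R\cap(0,1/4)$ into finitely many elementary intervals, so that each of them, and its translate by $1/2$, lifts to $K$ by a single integer shift.

*Time slots.* Divide $[\epsilon,1/2]$ into $H-1$ equal windows, numbered $h=1,\dots,H-1$ from right to left. Share window $h$ among the positive blocks of depth $h$, in proportion to their measures. A block of measure $\ell$ receives a slot $[x_0,x_0+\tau]$, with
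$$\ell/\tau=(H-1)|B|/(1-2\epsilon)=1+O(\epsilon).$$
Share $[0,\epsilon]$ in the same way among the intervals of $\mathcal R\cap(0,1/4)$. For these, $\ell/\tau\le\epsilon^2/4$. Give the interval that starts at zero the slot that starts at zero.

*Phases.* Take $U$ from Lemma 2, with $\delta\le\epsilon$ to be chosen. On a positive block, put
$$V\big(a\cdot(\theta'+s\ell v)\big)=\frac{c_a}{|c_a|}\,e\Big(\frac{\operatorname{sgn}(a\cdot v)}8-L\ell\,(a\cdot v)\big(x_0s+\tau U(s)\big)\Big).$$
On an interval $[\omega_0,\omega_0+\ell]$ of $\mathcal R\cap(0,1/4)$, put
$$V(\omega_0+s\ell)=e\big(-L\ell(x_0s+\tau U(s))\big).$$
Extend $V$ by the symmetries in part 1. In both cases, $\vartheta'=x_0+\tau U'(s)$ lies in the assigned slot. Also, $\vartheta'$ is even and changes sign under translation by $1/2$.

Near zero, $\vartheta$ is odd and $O(\omega^2)$. Multiply it there by $\varrho(\omega/w)$, where $\varrho$ is even and smooth, vanishes on $[-\frac12,\frac12]$, and equals one outside $[-1,1]$. Make the corresponding change near $1/2$. In these zones $\vartheta^{(i)}=O(w^{2-i})$, so $|\vartheta'|\le\epsilon$ still holds on $\mathcal R$. The change alters $\Psi$ by $O(\sqrt L\,w)=o(1)$, and we ignore it below. Let $D_0$ consist of the endpoints of all pieces, other than $0$ and $1/2$.

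To check (3), let $\omega\in\Omega$. If $2\omega\equiv a\cdot\theta_{h,k}$ with $1\le h\le H-2$, then $\omega\equiv a\cdot\theta_{h+1,k}$. The two blocks have the same sign and adjacent windows. So $|\vartheta'(\omega)-\vartheta'(2\omega)|\le\epsilon$, and (3) follows. In all other cases $|\vartheta'(2\omega)|\le2\epsilon$, and (3) follows again.

*The values of $\Psi$.* Put $z=(x-x_0)/\tau$. Since $|c_a|^2=|a\cdot v|$, a positive block contributes
$$\sqrt{\ell/\tau}\,\sum_{a\in A}c_a\,e(Lx\,a\cdot\theta')\,I_{L\ell\tau\,a\cdot v}(z)$$
to $\Psi(x)$. By Lemma 2, for large $L$ this differs by at most $\delta\sqrt{\ell/\tau}\sum|c_a|$ from
$$\sqrt{\ell/\tau}\;\chi(z)\,F\big(Lx\theta'+L\ell\tau U^*(z)v\big).\tag{7}$$
The contribution of the paired negative block is real. Conjugating it gives the same expression, with $x$ replaced by $-x$ and with that block's own $\theta'$.

An interval of $\mathcal R\cap(0,1/4)$ and its negative each contribute a term of modulus $\sqrt{\ell/\tau}\,|I_{L\ell\tau}(z)|$. Their translates by $1/2$ do the same with $x$ replaced by $-x$.

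The number of pieces does not depend on $\delta$, so we can make the sum of all errors at most $\epsilon$. The main terms are supported in slots that do not overlap. This proves $|\Psi|\le b+C\epsilon$.

Let $x=(y+n)/L$ run through a fixed subinterval of the slot of a block. The argument of $F$ in (7) becomes equidistributed in $\mathbb T^d$ as $L\to\infty$, uniformly in $y$. To see this, take a non-zero $a'\in\mathbb Z^d$.

* If $a'\cdot v\ne0$, the phase of the corresponding Weyl sum has second derivative of exact order $1/L$ in $n$. The sum is $O(\sqrt L)$ (Titchmarsh, 1986, Theorem 5.9).
* If $a'\cdot v=0$, the phase is linear with irrational slope $a'\cdot\theta'$. The sum is $O(1)$.

Outside a finite union of intervals of total length $O(\epsilon)$, the factor in front of $F$ in (7) is $1+O(\epsilon)$. Part 3 now follows from Lemma 3. □

**Proof of Lemma 7.** Write $s=|\sin2\pi\omega|$. We begin with an approximation step.

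Suppose that $f$ is Hermitian and $|f|\le1$. Suppose also that $\hat f(n)=O(|n|^{-i})$ for every $i$ when $|n|>n_L$, where $n_L\ge L^{0.9}$. Then for large $L$ there is a trigonometric polynomial $\tilde f$ with real coefficients such that
$$\deg\tilde f\le n_L+2q,\qquad|\tilde f|\le1,\qquad|\tilde f-f|\le L^{-6}s^{2q}.\tag{8}$$
Indeed, truncate the Fourier series at $n_L$. The tail has $C^{2q}$ norm $O(L^{-8})$. By Hermite interpolation, add a polynomial of degree $2q$ that matches the derivatives of the tail of order below $2q$ at $0$ and $1/2$. The result $f_1$ has $|f-f_1|\le L^{-7}s^{2q}$, and $\tilde f=f_1\,(1-L^{-7}s^{2q})$ satisfies (8). If $f$ is real, or if $f^\#=\pm f$, averaging gives $\tilde f$ the same property.

First take for $f$ the convolution of $2\cdot1_\Omega-1$ with an even smooth probability density of width $w/2$. Its coefficients are $O((|n|w)^{-i})$, so $n_L=L^{0.9}$ is allowed. By the Fejér-Riesz theorem, $(1+\tilde f)/2=|m_0|^2$ for a polynomial $m_0$ with real coefficients and degree $O(L^{0.9})$. It satisfies $|m_0|^2+|m_0^\#|^2=1$. At distance at least $w$ from $D$,
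$$\big||m_0|^2-1_\Omega\big|\le L^{-6}s^{2q}.$$

Let $c$ be an even, $\frac12$-periodic cut-off with values in $[0,1]$ and $c^{(i)}=O(w^{-i})$. It vanishes within $w/2$ of $D$, and equals one at distance at least $w$ from $D$. Fix $\beta<\beta_1<\beta'$. For $|n|\ge\beta_1L$, the quantity $|L\varphi'+n|$ is at least a constant times $|n|$. Repeated integration by parts shows that the $n$th Fourier coefficient of $cm_*$ is $O((|n|w)^{-i})$ for every $i$.

The approximation step therefore applies, with $n_L=\beta_1L+\deg m_0$, to
$$f=c\,\big(m_*\overline{m_0}+m_*^\#\overline{m_0^\#}\big).$$
This function is $\frac12$-periodic, and $|f|\le1$ by the Cauchy-Schwarz inequality. Put $P=\tilde f$. Fejér-Riesz factorisation in the variable $2\omega$ gives a $\frac12$-periodic $Q$ with real coefficients, $\deg Q\le\deg P$ and $|P|^2+|Q|^2=1$. Define
$$m=P\,m_0+Q\,e(-\omega)\,\overline{m_0^\#}.$$
The vectors $(m_0,m_0^\#)$ and $(\overline{m_0^\#},-\overline{m_0})$ are orthonormal, so $|m|^2+|m^\#|^2=1$. For large $L$, $\deg m\le\beta'L$.

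At distance at least $w$ from $D$, we have $|f|^2\ge1-L^{-6}s^{2q}$, hence $|Q|\le2L^{-3}s^q$. On $\Omega$, $fm_0=m_*|m_0|^2$. Off $\Omega$, $|m_0|\le L^{-3}s^q$. These estimates give (5), which implies $m(0)=1$. □

**Proof of Proposition 2.** We may assume that $\mu$ gives no mass to some neighbourhood of zero. Otherwise, move the mass near zero slightly outwards, symmetrically, and renormalise. Fix a small $\epsilon$ and apply Lemma 6.

Let $D$ be the smallest set that is invariant under negation and translation by $1/2$, and that contains $\partial\Omega$, $D_0$ and $T^{-1}D_0$. Its points are irrational or non-zero dyadic, so none is periodic under $T$.

Apply Lemma 7 to the two functions in (4), with $q=p+2$. By (3), we may take $\beta=\frac12+4\epsilon$ for $m_*$. For $m_{1*}$ we take $\beta=1$. With $n_1=(\frac12+6\epsilon)L$, the pair $(m,g)$ then has degree at most $n_1$, and $(m_1,g_1)$ has degree at most $2n_1$. By (5), both have $q$ vanishing moments.

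*Step 1: orbits leave the pass band.* Put $\mathcal X=\overline\Omega\cup D$. We claim that $0$ is the only point whose forward orbit stays in $\mathcal X$.

Such an orbit meets $D$ only finitely often. So it has a point $\omega$ whose whole orbit lies in the interior of $\Omega$. Given $n$, almost every point near $\omega$ has its first $n$ iterates in $\Omega$. Its representative $\xi\in S$ then satisfies $2^n\xi\in S$. As $S$ is bounded and $n$ is arbitrary, $\omega=0$. An orbit that reaches $0$ from elsewhere passes through $1/2\notin\mathcal X$. This proves the claim.

By compactness, there are $n_0$ and $w_0>0$, independent of $L$, with the following property. If $\|\omega\|\ge1/4$, then $\operatorname{dist}(2^i\omega,\mathcal X)>w_0$ for some $0\le i<n_0$.

*Step 2: decay of products.* Let $L$ be large, $\|\omega\|\ge1/4$ and $n\ge n_0$. If each $m^{[i]}$ is either $m$ or $m_1$, then
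$$\prod_{i=0}^{n-1}\big|m^{[i]}(2^i\omega)\big|=O(L^{-2}2^{-qn}).\tag{9}$$
To prove this, take $i$ from Step 1. By (5), the $i$th factor is at most $L^{-2}(\pi\|2^{i+1}\omega\|)^q$. If $2^{i+1}\omega\equiv0$, the product vanishes.

Otherwise, let $l>i$ be the first index with $\|2^l\omega\|\ge1/4$. Then $\|2^{i+1}\omega\|\le2^{n_0-l-1}$. So the $i$th factor is at most $C_0L^{-2}2^{-ql}$, where $C_0=2^{q(n_0+1)}$. Restart from $2^l\omega$, and continue while at least $n_0$ indices remain. All factors are at most one, and $C_0L^{-2}\le1$ for large $L$. This proves (9).

Every cycle of $T$ other than $\{0\}$ contains a point with $\|\omega\|\ge1/4$. By Step 1, it contains a point where $|m|<1$. Cohen's criterion says that a polynomial satisfying (1), with no non-trivial cycle on which $|m|=1$, generates an orthonormal wavelet (Daubechies, 1992, Section 6.3). Thus
$$\hat\psi(\xi)=g(\xi/2)\prod_{i\ge2}m(\xi/2^i)$$
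defines a real orthonormal wavelet, supported in $[-n_1,n_1]$. By (9), $\hat\psi(\xi)=O(|\xi|^{-p-2})$, so $\psi\in C^p$.

*Step 3: comparison with the ideal filters.* Put $\Gamma_1(\xi)=g_1(\xi/2)$ and, for $j\ge2$,
$$\Gamma_j(\xi)=g(\xi/2)\,m(\xi/4)\cdots m(\xi/2^{j-1})\,m_1(\xi/2^j).$$
Up to reflection and shift, the level $j$ row of the transform in part 2 is
$$\gamma_{j,n}=2^{-j/2}\int_{|\xi|\le2^{j-1}}\Gamma_j(\xi)\,e(n\xi/2^j)\,d\xi.$$
It has unit norm, and vanishes for $|n|>2^jn_1$.

Let $\Gamma_j^*$ be the same product formed from (4). Since $V^\#=\overline V$, the ideal high-pass filters vanish on $\Omega$, and off $\Omega$ they equal $e(-\omega)V(\omega)V(2\omega)$ and $e(-\omega)V(2\omega)$, respectively. The product telescopes, and (2) gives
$$\Gamma_j^*(\xi)=e(-\xi/2)\,V(\xi)\,1_{K+2^j\mathbb Z}(\xi).$$

Fix a power of two $R\ge2^{n_0+1}$ with $K\subset[-R,R]$. For $|\xi|\le R$, compare the two products factor by factor. By (5),
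$$|\Gamma_j(\xi)-\Gamma_j^*(\xi)|\le\sum_{i\ge1}\Big(L^{-2}|\sin(2\pi\xi/2^i)|^q+2\cdot1\{\operatorname{dist}(\xi/2^i,D)<w\}\Big).$$
Since $0\notin D$, only boundedly many of the indicators can be non-zero. The integral over $[-R,R]$ is therefore $O(w)$.

For $R<|\xi|\le2^{j-1}$, we have $\Gamma_j^*(\xi)=0$. If $2^n<|\xi|\le2^{n+1}$, then (9) with $\omega=\xi/2^{n+2}$ gives $\Gamma_j(\xi)=O(L^{-2}|\xi|^{-q})$.

So the $L^1$ distance between $\Gamma_j$ and $\Gamma_j^*$ over one period is $O(w)$, uniformly in $j$. The same argument applies on $\mathbb R$ to $\hat\psi$, whose ideal version is $e(-\xi/2)V(\xi)1_K(\xi)$. Hence, uniformly in $j$, $n$ and $y$,
$$\sqrt{2^jL}\,\gamma_{j,n}=\Psi\Big(\frac{2^{-j}n-1/2}L\Big)+O(L^{-1/4}),\qquad\sqrt L\,\psi(y)=\Psi\Big(\frac{y-1/2}L\Big)+O(L^{-1/4}).\tag{10}$$

*Step 4: the laws.* The grid $2^{-j}\mathbb Z$ is a union of $2^j$ translates of $\mathbb Z$. By (10) and Lemma 6, the numbers $\sqrt{2^jL}\,\gamma_{j,n}$, $|n|\le2^jn_1$, are bounded by $b+O(\epsilon)$. Their empirical law is within $O(\sqrt\epsilon)$ of $\mu$. For large $L$, the constants here depend only on $b$.

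Since $\mu$ vanishes near zero, all but a proportion $O(\epsilon)$ of these numbers are non-zero, with a constant depending only on $\mu$. Thus $r=(1+O(\epsilon))2^jL$ and $\sigma_0=r^{-1/2}$. Taking $\epsilon$ small proves part 2. Averaging over $y$ in Lemma 6 gives $|I|=(1+O(\epsilon))L$ and part 1 in the same way.

If $(m,g)$ is used in every step, $\Gamma_j^*$ acquires the extra factor $V(\xi/2^j)$. This factor equals one on $K+2^j\mathbb Z$ as soon as $2^{-j}R\le w/2$. The estimates above are otherwise unchanged, which proves part 3. □

**Proof of Corollaries 1 and 2.** For Corollary 1, apply Proposition 2 to the law of $Y_t/s_t$, or to a random sign if $t=0$. This law is carried by $[-\sqrt{\kappa_t},\sqrt{\kappa_t}]$ and is within $\Delta_t$ of $G$. Then use Lemma 1.

For Corollary 2, take a random sign, so that $\gamma_i^2/\sigma_0^2\le1+\varepsilon$ at every level. The representation in the proof of Lemma 1 gives the variance bound, and Hoeffding's inequality gives the tail bound. The non-negative numbers $1+\varepsilon-\gamma_i^2/\sigma_0^2$ have average $\varepsilon$. Under weights at most $C/r$, their mean is at most $C\varepsilon$, which gives the last claim. □
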